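# Optimal Size of LMI Formulations for Robust Model Predictive Control with Linearized Causal State Feedback and Look-Up Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small a linear matrix inequality (LMI) description of the admissible causal feedback policies in robust model predictive control can be. We consider plants with $n$ states, $n$ box-constrained inputs and a box disturbance on every state, over a horizon $N\ge7$. A formulation may use arbitrary auxiliary variables, a linearizing change of variables $YX^{-1}$ with $X$ block lower triangular, and a look-up table of $T$ LMIs of order $r$. It must return only admissible policies, and every policy that is strictly admissible for disturbances $\theta$ times larger. We prove that
$$r=\Omega\big((nN)^{3/2}\big),\qquad r+\log T=\Omega\big((nN)^2/\theta^2\big).$$
Explicit formulations attain these bounds up to constants, apart from a factor $\log\theta$ in $\log T$. In particular, for fixed $n$ and large $N$, no finite table of LMIs of order $O(N)$ achieves any finite $\theta$.

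## I. Introduction

Robust model predictive control (RMPC) optimizes over feedback policies that satisfy the constraints for all disturbances. For additive box disturbances and a horizon $N$, the admissible causal affine policies are described exactly by $O(N^2)$ linear inequalities [2]. LMI-based schemes [3]–[5] also handle structured uncertainty, and reducing their size is a recurring aim.

Georgiou, Tahir, Jaimoukha and Evangelou [1] reach order $O(N)$ by three devices. All constraints are merged into one matrix inequality. This inequality is linearized by the substitution $\hat K=\bar KX^{-1}$. The linearization point is read from a table computed offline. In their experiments the merged inequality performs about as well as separate ones, and they suggest redundant constraints as a way to improve it [1, Remark 3]. We ask how far these three devices can be taken.

The closest lower bounds concern affine images of a single LMI. An exact description of a polytope needs order larger than its dimension [6], which gives $\Omega(N^2)$ here. Additivity of positive semidefinite rank over diagonal blocks [7] gives $\Omega(N^{3/2})$ for approximations in the sense used below. Neither result applies to [1], because a matrix fraction and a union over a table both destroy convexity. Disjunctions are treated in [8], for linear formulations of combinatorial polytopes. We know of no earlier size bound that allows the change of variables, and of no sharp dependence on conservatism for this problem even without it.

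This work makes three contributions, for the plants and formulations defined in Section II. First, we show that the denominator $X$ can be frozen near active constraints, and deduce that finite conservatism requires order $\Omega(N^{3/2})$ for every finite table (Section III). Second, we prove that a small LMI with arbitrary auxiliary variables cannot separate sparse random vectors from Gaussian ones (Section IV). This yields $r+\log T=\Omega(N^2/\theta^2)$ (Section V). The method is Lindeberg's replacement argument, which was applied in [9] to unprojected spectrahedra under regularity assumptions. Self-concordance lets us dispense with such assumptions. Third, we construct formulations that attain the bounds, up to a factor $\log\theta$ in $\log T$ (Section VI). Section VII examines the inequality of [1] directly, and Section VIII concludes.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $d(x,\mathcal C)$ for the corresponding distance to a set, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the sum of absolute entries. The $i$-th row of $Y$ is $Y_i$. The letter $C$ denotes absolute constants and $\gamma$ a standard Gaussian vector or matrix.

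An *LMI set of order* $r\ge1$ is the solution set of linear equations and of strict or nonstrict LMIs whose sizes sum to at most $r$. The number of variables is unrestricted, and $L(z)$ is the block diagonal matrix formed by the LMIs. A *shadow of order* $r$ is an affine image of such a set. For a $t\times t$ matrix $P$, the constraint $|P|\le g$ has order $2t+1$, since it is equivalent to
$$\begin{bmatrix}gI&P\\P^T&Z\end{bmatrix}\succeq0,\qquad \operatorname{tr}Z\le g\qquad\text{for some }Z.\tag{1}$$
The following known results will be used.

**Lemma 1.**

1. [10, Ch. 2] The sum $\Phi$ of $-\log\det L(z)$ and a convex quadratic is self-concordant, that is, $|\Phi'''|\le2(\Phi'')^{3/2}$ along every line. If its Hessian is nonsingular, then its Legendre transform is finite on an open set and self-concordant there.
2. (Talagrand [11]) If $\xi$ has independent coordinates in $[-1,1]$ and $\mathcal C$ is nonempty, closed and convex, then $\mathbb P(\xi\in\mathcal C)\,\mathbb E\exp(d(\xi,\mathcal C)^2/16)\le1$.
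3. (Sudakov [12]) If $\mathcal F$ consists of $e^\ell$ points at mutual distances at least $t$, then $\mathbb E\max_{b\in\mathcal F}\langle\gamma,b\rangle\ge c_0t\sqrt\ell$, with $c_0>0$ absolute.
4. (Seginer [13]) A square matrix $\Xi$ with i.i.d. symmetric entries satisfies $\mathbb E\|\Xi\|\le C\,\mathbb E\max_i|\Xi_i|$.

## II. Problem Statement

### A. System Description

The lower bounds hold for every plant of the form
$$x_{k+1}=Ax_k+B_uu_k+w_k,\qquad \|u_k\|_\infty\le1,\quad\|w_k\|_\infty\le1,\tag{2}$$
with $x_k,u_k,w_k\in\mathbb R^n$, $k=0,\dots,N-1$, $N\ge7$ and $x_0$ given. This is a special case of the model in [1], and $n=1$ is allowed.

Causal affine state feedback is equivalent to $\mathbf u=v+J\mathbf w$, where $\mathbf u,\mathbf w$ are the stacked signals and $J$ is strictly block lower triangular [2]. The policy $(v,J)$ is *admissible* if $|v_i|+\|J_i\|_1\le1$ for all $i$.

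### B. Algebraic Formulation

A *program* is an LMI set $\mathcal S$ together with affine maps $\bar v,c,Y,X$. Throughout $\mathcal S$, the matrix $X$ is invertible and block lower triangular, and $Y$ is strictly block lower triangular, with $n\times n$ blocks. A point of $\mathcal S$ *returns* the policy
$$\mathbf u=\bar v+YX^{-1}(\mathbf w-c).\tag{3}$$

A *table* is a finite list of $T$ programs of order $r$. Following the terminology of [14], it has *tightness factor* $\theta\ge1$ if

- every policy that it returns is admissible, and
- it returns every policy with $|v_i|+\theta\|J_i\|_1<1$ for all $i$.

In the notation of [1], $J=\hat K\mathbf B_p=\bar K(\mathbf B_p^{-1}X)^{-1}$, where $\mathbf B_p$ is the block unit lower triangular map from $\mathbf w$ to the states. Each linearization point in [1, Theorem 5] therefore gives a program of order $O(nN)$. A formulation with $p$ binary variables is a table with $T\le2^p$.

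### C. Reduced Problem

Let $\nu=\lfloor N/7\rfloor$ and $q=n\nu$, so that $q\ge nN/13$. Arrange the $6q$ entries of $u_\nu,\dots,u_{7\nu-1}$ in $3q$ pairs $(i,i')$. Add to every program the linear equations stating that $Y_{i'}=-Y_i$ and that these rows vanish beyond column $q$. By triangularity, the same then holds for $YX^{-1}$, and only the leading $q\times q$ block of $X$ affects these rows.

From now on, $X$ denotes that block, $Y\in\mathbb R^{3q\times q}$ holds one row from each pair, and $g_i=1-(\bar v_i+\bar v_{i'})/2$. The terms involving $c$ cancel within each pair. A table with tightness factor $\theta$ thus has two properties.

**(P1)** On every program, $\|Y_iX^{-1}\|_1\le g_i$. Equivalently, $|Y_i\zeta|\le g_i\|X\zeta\|_\infty$ for all $\zeta\in\mathbb R^q$.

**(P2)** If $\theta\|H_i\|_1<h_i\le1$ for $i=1,\dots,3q$, then some program has a point with $g=h$ and $Y=HX$.

For (P1), average the upper input constraints of the pair. For (P2), use the policy with $v_i=v_{i'}=1-h_i$, gains $\pm H_i$, and all other inputs zero.

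## III. Freezing the Denominator near Active Constraints

Property (P1) ties each $Y$ to its own denominator. The next result produces denominators that are valid on an entire program.

**Lemma 2.** Let $H\in\mathbb R^{2q\times q}$ have rank $q$ and satisfy $\|H_i\|_1\le1/(2\theta)$. Let $h^l\in(0,1]^{2q}$ tend to zero. Then there are a program $\mathcal S$, an invertible matrix $X_H$, and points $z_l\in\mathcal S$ for infinitely many $l$, such that for $i\le2q$
$$g_i(z_l)=h_i^l,\qquad Y_i(z_l)/h_i^l\to H_iX_H,\tag{4}$$
$$\|Y_i(z)X_H^{-1}\|_1\le g_i(z)\quad\text{for all }z\in\mathcal S.\tag{5}$$

*Proof.* Let $Y_{\rm ref}$ denote the last $q$ rows of $Y$. For integers $j,l\ge1$, (P2) provides a point with
$$g_i=h^l_i,\quad Y_i=h_i^lH_iX\quad(i\le2q),\qquad g_i=1/j\quad(i>2q),\qquad Y_{\rm ref}=X/(2\theta j).$$
For each $j$, some program contains such a point for infinitely many $l$. One program $\mathcal S$ does so for infinitely many $j$. Fix such a $j$, with points $z_l$. Fix also one point $z'\in\mathcal S$ belonging to an index $j'>2\theta j$.

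Put $\alpha=1/(2\theta j)>1/j'$, and choose $t\in(0,1)$ with $\bar g:=(1-t)/j'+t/j<\alpha$. At $(1-t)z'+tz_l$, property (P1) gives $\|Y_{\rm ref}\|_\infty\le\bar g\|X\|_\infty$ in the induced norm. Hence
$$t(\alpha-\bar g)\|X(z_l)\|_\infty\le\|Y_{\rm ref}(z')\|_\infty+\|X(z')\|_\infty .$$
So $X(z_l)$ is bounded. Passing to a subsequence with limit $X_H$ gives (4).

Now let $z\in\mathcal S$ and $i\le2q$. Apply (P1) at $(1-t)z_l+tz$, let $l\to\infty$, divide by $t$, and let $t\to0$. The result is
$$|Y_i(z)\zeta|\le g_i(z)\|X_H\zeta\|_\infty\qquad\text{for all }\zeta .$$
If $X_H\zeta=0$, taking $z=z_l$ gives $HX(z_l)\zeta=0$, and so $\zeta=0$. Thus $X_H$ is invertible and (5) follows. ∎

**Theorem 1.** Every table with a finite tightness factor for (2) satisfies $r+1\ge q^{3/2}$.

*Proof.* Apply Lemma 2 with $h_i^l=l^{\,i-2q-1}$, and consider a program $\mathcal S$ that it selects for at least one $H$. By (5), there is $\rho>0$ such that the affine functions $\rho g_i\pm Y_{ij}$, $i\le2q$, are nonnegative on $\mathcal S$.

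Restrict to the affine hull of $\mathcal S$ and delete the common kernel of $L$, so that Slater's condition holds. Put $\tilde L=\operatorname{diag}(L,1)$. Semidefinite duality gives
$$\rho g_i\pm Y_{ij}=\operatorname{tr}(\Lambda_{ij}^\pm\tilde L),\qquad\Lambda_{ij}^\pm\succeq0 .$$
Let $\Lambda_i=\sum_{a\le i}\sum_j(\Lambda^+_{aj}+\Lambda^-_{aj})$ and let $\mathcal V_i$ be its range, with $\mathcal V_0=\{0\}$. Let $\mathcal U_i$ be the orthogonal complement of $\mathcal V_{i-1}$ in $\mathcal V_i$, and $d_i$ its dimension. Then $\sum_id_i\le r+1$.

The row $Y_i$ is a fixed linear function of the compression of $\tilde L$ to $\mathcal V_i$. Let $\mathcal E_i\subseteq\mathbb R^q$ be the image, under this function, of the symmetric matrices supported on $\mathcal U_i$. The space $\mathcal E_i$ depends only on the program, and
$$\dim\mathcal E_i\le\min(q,d_i^2)\le d_i\sqrt q.$$

Suppose that $H$ selects $\mathcal S$. We have $\operatorname{tr}(\Lambda_i\tilde L)=2q\rho\,(g_1+\dots+g_i)$ and $h^l_{i-1}/h^l_i=1/l$. Hence the compression of $\tilde L(z_l)/h_i^l$ to $\mathcal V_i$ is bounded, and its compression to $\mathcal V_{i-1}$ tends to zero. By positive semidefiniteness, every limit point of the former is supported on $\mathcal U_i$. Then (4) gives $H_iX_H\in\mathcal E_i$.

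Consequently $H$ lies in the image of the polynomial map $(\tilde Y,W)\mapsto\tilde YW$, defined on $\prod_i\mathcal E_i\times\mathbb R^{q\times q}$. This domain has dimension at most $(r+1)\sqrt q+q^2$. Finitely many such images cover a set of matrices $H$ of positive measure in $\mathbb R^{2q\times q}$. Therefore $(r+1)\sqrt q+q^2\ge2q^2$. ∎

**Remark 1.** For one program with constant $X$, this is essentially the block-additivity argument of [7]. Lemma 2 and the dimension count extend it to (3).

## IV. Sparse and Gaussian Vectors in Small LMI Sets

This section is independent of the control problem. We begin by smoothing the distance to a shadow, at a cost proportional to its order.

**Lemma 3.** Let $\mathcal C\subseteq\mathbb R^D$ be a shadow of order $r$, let $\beta$ be a random point of $\mathcal C$ with finitely many values, and let $\eta>0$. There is a convex $C^3$ function $G:\mathbb R^D\to\mathbb R$ such that:

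(a) $G(x)\le\sup_{b\in\mathcal C}\big(\langle x,b\rangle-\tfrac12|b|^2\big)=\tfrac12\big(|x|^2-d(x,\mathcal C)^2\big)$.

(b) Along every coordinate line, $G''\le1$ and $|G'''|\le2\eta(G'')^{3/2}$.

(c) If $0<\tau\le1$, $\beta_\tau=(1-\tau)\beta+\tau\mathbb E\beta$, and $x$ is a square-integrable random vector, possibly dependent on $\beta$, then
$$\mathbb EG(x)\ge\mathbb E\big(\langle x,\beta_\tau\rangle-\tfrac12|\beta_\tau|^2\big)-r\eta^{-2}\log(1/\tau).$$

*Proof.* Write $\mathcal C=b(\mathcal S)$ with $b$ affine. Choose a preimage $z_\beta$ for each value of $\beta$, put $\bar z=\mathbb Ez_\beta$, and restrict to the affine hull of these points. On this hull every $L(z)$ annihilates $\ker L(\bar z)$. After deleting that kernel and applying a congruence, we have $L(\bar z)=I$, and $L(z)\succ0$ implies $z\in\mathcal S$. Define
$$F=\operatorname{tr}(L-I)-\log\det L\ge0,$$
$$G(x)=\sup_{L(z)\succ0}\big(\langle x,b(z)\rangle-\tfrac12|b(z)|^2-\eta^{-2}F(z)\big).$$
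Part (a) is immediate, so $G$ is finite everywhere.

Factor out the directions in which both $L$ and $b$ are constant. Then $\Phi=\frac{\eta^2}2|b|^2+F$ has nonsingular Hessian. Up to an affine term, $\eta^2G$ is the Legendre transform of $\Phi$ composed with a linear map. It is self-concordant by Lemma 1(1), which gives the bound on $G'''$. Moreover,
$$\tfrac12|x|^2-G(x)=\inf_z\big(\tfrac12|x-b(z)|^2+\eta^{-2}F(z)\big)$$
is convex, so $G''\le1$.

For (c), evaluate the supremum at $z_\tau=(1-\tau)z_\beta+\tau\bar z$. Since $L(z_\tau)\succeq\tau I$ and $\mathbb EL(z_\tau)=I$, we have $\mathbb EF(z_\tau)\le r\log(1/\tau)$. ∎

Call a random vector or matrix *$\sigma$-sparse*, for $0<\sigma\le1$, if its entries are independent, equal to $1$ and to $-1$ with probability $\sigma^2/2$ each, and zero otherwise.

**Lemma 4.** Let $\xi\in\mathbb R^D$ be $\sigma$-sparse, let $s=\sigma^2D$, and let $\mathcal C$ be a nonempty shadow of order $r\le s$. Then
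$$\mathbb P(\xi\in\operatorname{cl}\mathcal C)\le\exp\Big(-\tfrac1{16}\big[\mathbb E\,d(\sigma\gamma,\mathcal C)^2-5r^{1/4}s^{3/4}\big]\Big).$$

*Proof.* Let $\beta\in\mathcal C$ be any function of $\xi$, and apply Lemma 3 with $\tau=\eta=(r/s)^{1/4}$. Since $\mathbb E\xi=0$,
$$\mathbb E|\xi-\mathbb E\beta|^2=s+|\mathbb E\beta|^2\le s+\mathbb E|\xi-\beta|^2 .$$
Convexity then gives $\mathbb E|\xi-\beta_\tau|^2\le\mathbb E|\xi-\beta|^2+\eta s$. By (c) and (a), respectively,
$$2\mathbb EG(\xi)\ge s-\mathbb E|\xi-\beta|^2-\eta s-2r\eta^{-3},\qquad2\mathbb EG(\sigma\gamma)\le s-\mathbb E\,d(\sigma\gamma,\mathcal C)^2 .$$

Replace the coordinates of $\xi$ by those of $\sigma\gamma$, one at a time. The first two moments agree, and $|G'''|\le2\eta$ by (b). By Taylor's theorem, each replacement changes $\mathbb EG$ by at most $\frac\eta3(\sigma^2+2\sigma^3)\le\eta\sigma^2$. Thus $|\mathbb EG(\xi)-\mathbb EG(\sigma\gamma)|\le\eta s$.

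Combining these estimates and taking the infimum over $\beta$ gives
$$\mathbb E\,d(\xi,\mathcal C)^2\ge\mathbb E\,d(\sigma\gamma,\mathcal C)^2-3\eta s-2r\eta^{-3}.$$
The last two terms total $5r^{1/4}s^{3/4}$. Lemma 1(2) and Jensen's inequality complete the proof. ∎

The next lemma replaces the logarithmic factor in Maurey's covering bound for the $\ell_1$ ball [15] by an additive term.

**Lemma 5.** Let $\mathcal C$ be a shadow of order $r$ on which $\|b\|_1\le R$. For every $t>0$, at most $\exp\big(C(r+R^2/t^2)\big)$ closed Euclidean balls of radius $t$ cover $\operatorname{cl}\mathcal C$.

*Proof.* Let $\mathcal F\subseteq\mathcal C$ consist of $e^\ell>1$ points at mutual distances at least $t$, all within distance $2t$ of some $b_0\in\mathcal C$. Put $\lambda=c_0\sqrt\ell/(8t)$ and fix $\eta\ge1$. Apply Lemma 3 to $\lambda(\mathcal C-b_0)$, with $\beta$ a maximizer of $\langle\gamma,\cdot\rangle$ on $\lambda(\mathcal F-b_0)$. Part (c) with $\tau=1/2$ and Lemma 1(3) give
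$$\mathbb EG(\gamma)\ge\tfrac12c_0\lambda t\sqrt\ell-2\lambda^2t^2-r\eta^{-2}=c_0^2\ell/32-r\eta^{-2}.\tag{6}$$

Let $\phi$ be the restriction of $G$ to a coordinate line. By (b), either $\phi''\equiv0$, or $(\phi'')^{-1/2}$ is $\eta$-Lipschitz and at least $1$. In both cases
$$\phi''(0)(1+\eta|x|)^{-2}\le\phi''(x)\le\phi''(0)(1+\eta|x|)^2 .$$
For a scalar Gaussian $\gamma_1$ and a uniform random sign $\epsilon_1$, Taylor's formula gives
$$\mathbb E\phi(\gamma_1)-\phi(0)\le\tfrac12\phi''(0)\,\mathbb E\big[\gamma_1^2(1+\eta|\gamma_1|)^2\big]\le4\eta^2\phi''(0),$$
$$\mathbb E\phi(8\eta^3\epsilon_1)-\phi(0)\ge\phi''(0)\,\frac{8\eta^4-\log(1+8\eta^4)}{\eta^2}\ge4\eta^2\phi''(0).$$
Replace the coordinates one at a time by independent signs, and then use (a). This yields $\mathbb EG(\gamma)\le\mathbb EG(8\eta^3\epsilon)\le16\eta^3\lambda R$. Together with (6),
$$\ell\le C\big(r\eta^{-2}+\eta^6R^2/t^2\big).\tag{7}$$

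Let $\mathcal N(t)$ be the least number of closed balls of radius $t$, centered in $\mathcal C$, that cover $\mathcal C$. Taking maximal separated sets shows that the right side of (7) bounds $\log\mathcal N(t)-\log\mathcal N(2t)$. Use this at radius $2^jt$ with $\eta=2^{j/4}$. The $j$-th bound is $C2^{-j/2}(r+R^2/t^2)$, and $\mathcal N(2^jt)=1$ for large $j$. Summing over $j\ge0$ proves the claim. ∎

## V. Look-Up Table Analysis

We now show that a small program, even with a variable denominator, accounts for only an exponentially small fraction of suitably chosen sparse policies.

**Theorem 2.** There is an absolute constant $c_1>0$ such that every table with tightness factor $\theta$ for (2) satisfies
$$r+\log T\ge c_1q^2/\theta^2 .$$

*Proof.* We use absolute constants $0<\delta\le\kappa\le1/2$. The constant $\kappa$ is fixed in Step 3, and $\delta$ afterwards. No constant $C$ depends on either.

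If $\theta\ge\delta q^{1/4}$, Theorem 1 gives $2r\ge q^{3/2}\ge\delta^2q^2/\theta^2$. Assume therefore that $\theta<\delta q^{1/4}$, which forces $q\ge16$. Put
$$\sigma=\kappa/\theta,\qquad m=\sigma^2q,\qquad s=\sigma^2q^2 .$$
Then $m\ge\sqrt q$ and $q\le\theta^2q\le\delta^2s$. It suffices to derive a contradiction from $r+\log T\le\delta^2s$.

*Step 1: Selecting a program.* Let $\Xi$ be a $\sigma$-sparse $q\times q$ matrix. By Jensen's inequality,
$$\mathbb E\max_i|\Xi_i|^2\le\log\big(q\,\mathbb Ee^{|\Xi_1|^2}\big)\le\log q+(e-1)m\le3m .$$
By Lemma 1(4), there is an absolute constant $C_0$ such that $\|\Xi\|\le C_0\sqrt m$ with probability at least $1/2$. On this event $\|\Xi_i\|_1=|\Xi_i|^2\le C_0^2m$. Lemma 2 then applies to
$$H=\frac1{2\theta}\begin{bmatrix}I\\ \Xi/(C_0^2m)\end{bmatrix},\qquad h_i^l=1/l .$$
Fix one outcome of that lemma for each such $\Xi$, and write $X_\Xi$ for its denominator. Some program $\mathcal S$ is selected on an event $\Omega_1$ of probability at least $1/(2T)$.

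Let $Y^{(1)}$ and $Y^{(2)}$ be the first two $q\times q$ blocks of $Y$, and define
$$\mathcal B=\Big\{(U,V)=\frac{2\theta}{g_1}\big(Y^{(1)},\,C_0^2mY^{(2)}\big):\ z\in\mathcal S,\ g_1=\dots=g_{2q}>0\Big\}.$$
In the variables $(z/g_1,1/g_1)$, this is a shadow of order $r+1$. For all $\Xi\in\Omega_1$ and $(U,V)\in\mathcal B$, (4) and (5) give
$$(X_\Xi,\Xi X_\Xi)\in\operatorname{cl}\mathcal B,\qquad\|UX_\Xi^{-1}\|_1\le2\theta q,\qquad\|VX_\Xi^{-1}\|_1\le2C_0^2\theta s.\tag{8}$$

*Step 2: Selecting a denominator.* Call an invertible $q\times q$ matrix *good* if at least $q/2$ of its singular values are at most $1$. Either a matrix or its inverse is good. So, for two independent copies $\Xi,\Xi'$ conditioned on $\Omega_1$, the matrix $X_{\Xi'}X_\Xi^{-1}$ is good with probability at least $1/2$. Hence there is $X_0=X_{\Xi'}$ such that $X_0X_\Xi^{-1}$ is good on an event $\Omega_2\subseteq\Omega_1$ of probability at least $1/(4T)$.

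By (8) and Lemma 5, the matrices $X_\Xi X_0^{-1}$ are covered by $\exp(C(r+\theta^2q))$ balls of radius $\sqrt q/(40C_0)$. They therefore lie in a single ball on some event $\Omega_3\subseteq\Omega_2$ with
$$\mathbb P(\Omega_3)\ge\exp(-C\delta^2s).\tag{9}$$

Let $X_1$ be the denominator of one member of $\Omega_3$. Since $X_0X_1^{-1}$ is good, there is an orthogonal projector $Q$ of rank at least $q/2$ with $\|X_0X_1^{-1}Q\|\le1$. For $\Xi\in\Omega_3$,
$$|(\Xi-\Xi X_\Xi X_1^{-1})Q|\le\|\Xi\|\;|(X_1-X_\Xi)X_0^{-1}|\;\|X_0X_1^{-1}Q\|\le\sqrt s/20 .$$
By (8), $\Omega_3$ is thus contained in the closure of
$$\mathcal C=\big\{VX_1^{-1}+E:\ (U,V)\in\mathcal B,\ |EQ|\le\sqrt s/20\big\}.$$
By (1), this is a shadow of order $r+2q+2\le5\delta^2s$.

*Step 3: Gaussian matrices are far from $\mathcal C$.* We have $\theta^2s=\kappa^2q^2$ and $r\le s\le\kappa^2q^2$. By (8) and Lemma 5, the matrices $VX_1^{-1}$ are covered by $\exp(C\kappa^2q^2)$ balls of radius $\sqrt s/20$. If $d(\sigma\gamma,\mathcal C)<\sqrt s/20$, then for one of the centers $P$,
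$$|\sigma\gamma Q-PQ|\le3\sqrt s/20=0.15\,\sigma q .$$

The matrix $\gamma Q$ is standard Gaussian in a space of dimension $D'\ge q^2/2$. Bounding its density by its maximum shows that a ball of radius $0.15q\le0.22\sqrt{D'}$ has probability at most $(0.22\sqrt e)^{D'}\le e^{-q^2/2}$. Fix $\kappa$ so small that the union bound over the centers is at most $e^{-q^2/4}\le1/2$. Then
$$\mathbb E\,d(\sigma\gamma,\mathcal C)^2\ge s/800 .$$

For sufficiently small $\delta$, Lemma 4 with $D=q^2$ now gives $\mathbb P(\Omega_3)\le\exp(-s/25600)$. This contradicts (9) once $\delta$ is small enough. ∎

## VI. Formulations Attaining the Bounds

The constructions apply to any linear plant with $d$ additive scalar box disturbances over the horizon and $N_f$ linear state and input constraints. Each robust constraint has the form $\|a\|_1\le g$, where $a\in\mathbb R^d$ and $g$ are affine in the policy. Tightness factor $\theta$ is obtained if this constraint is enforced and every $(a,g)$ with $\theta\|a\|_1\le g$ is accepted. No change of variables is needed.

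**Theorem 3.** For such a plant:

(a) For every $\theta\ge1$, one program of order $N_f(4d/\theta^2+4\sqrt d+3)$ has tightness factor $\theta$.

(b) For $2\le\theta\le\sqrt d$, a table of order $N_f(2\sqrt d+3)$ with $\log T\le12N_f\,d\,\theta^{-2}\log\theta$ has tightness factor $\theta$.

*Proof.* Each constraint is treated separately.

(a) Let $t=\min(\lfloor\theta^2\rfloor,\lceil\sqrt d\rceil)$. Pad $a$ with zeros and arrange it in $\lceil d/t^2\rceil$ matrices $P_j$ of size $t\times t$. With diagonal variables $D_j,D_j'$, impose
$$\begin{bmatrix}D_j&P_j\\P_j^T&D_j'\end{bmatrix}\succeq0,\qquad\frac{\sqrt t}2\sum_j\operatorname{tr}(D_j+D_j')\le g.\tag{10}$$
The order is at most $2d/t+2t+1\le4d/\theta^2+4\sqrt d+3$.

If (10) holds, then $P_j=D_j^{1/2}O_jD_j'^{1/2}$ with $\|O_j\|\le1$, and so $|O_j|\le\sqrt t$. The Cauchy–Schwarz inequality gives $\|P_j\|_1\le\sqrt t\,(\operatorname{tr}D_j\operatorname{tr}D_j')^{1/2}$. Hence $\|a\|_1\le g$.

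Conversely, let $\theta\|a\|_1\le g$. Take the absolute row and column sums of $P_j$ as the diagonals of $D_j$ and $D_j'$. The blocks in (10) are diagonally dominant, and the trace condition reads $\sqrt t\|a\|_1\le g$, which holds.

(b) Let $p=\lceil2d/\theta^2\rceil\le3d/\theta^2$. For every vector $\pi$ of $d$ nonnegative integers with sum at most $p$, put $\lambda_j=\pi_j+p/d$ and form the constraint
$$\Big(2p\sum_ja_j^2/\lambda_j\Big)^{1/2}\le g.\tag{11}$$
By (1), it has order $2\lceil\sqrt d\rceil+1$. Since $\sum_j\lambda_j\le2p$, it implies $\|a\|_1\le g$.

Conversely, normalize $\|a\|_1=1$ and take $\pi_j=\lfloor p|a_j|\rfloor$. Then $|a_j|/\lambda_j\le\max(2/p,\,d/p^2)$. The square of the left side of (11) is therefore at most $\max(4,2d/p)\le\theta^2$.

The number of vectors $\pi$ is $\binom{d+p}p\le(e(1+\theta^2/2))^p\le\theta^{4p}$. The table lists all choices of one such vector per constraint. ∎

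**Remark 2.** The estimate behind (10) is the dual form of a standard comparison between the factorization norm and the entrywise maximum [16]. The rounding in (11) is a deterministic variant of Maurey's sparsification [15].

For (2), $d=nN$ and $N_f=2nN$. Theorems 1–3 give the following result, in which $\asymp$ denotes equality up to absolute constant factors.

**Corollary 1.** Let $r^*$ be the least order of a table of at most $T$ programs with tightness factor $\theta$ for (2). There are absolute constants $c_2,C_2>0$ such that
$$r^*\asymp\begin{cases}(nN)^{3/2}+(nN)^2/\theta^2,&\text{if }\log T\le c_2(nN)^2/\theta^2,\\[2pt](nN)^{3/2},&\text{if }\theta\ge2\text{ and }\log T\ge C_2(nN)^2\theta^{-2}\log\theta .\end{cases}$$

For fixed $n$ and $\theta$, order $\Omega(N^2)$ is thus necessary unless the table has $\exp(\Omega(N^2))$ entries. No finite table brings the order below $\Omega(N^{3/2})$.

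## VII. Analytical Example

For the particular inequality of [1], the loss appears at short horizons and for every linearization point. Take $n=1$ in (2), here with any $N\ge2$, and let $\tilde f_i=1\mp u_k$ be the constraint slacks.

The conditions of [1, Theorems 4 and 5] imply the strict form of the inequality in [1, Theorem 3], with the same $\mu>0$ and $M=\operatorname{diag}(m_i)\succ0$ for all disturbances. By a Schur complement,
$$\sum_i\omega_i<1,\qquad\omega_i:=\frac{(\tilde f_i-m_i-\mu)^2}{4\mu m_i}=\frac{(\tilde f_i+m_i-\mu)^2}{4\mu m_i}+1-\frac{\tilde f_i}\mu .$$

The two slacks of $u_0$ sum to $2$, so $2-2/\mu<1$ and $\mu<2$. Next, $\omega_i<1$ gives $(\sqrt{m_i}-\sqrt\mu)^2<\tilde f_i\le2$, so $m_i<8$. One slack equals $1-|u_0|$, and hence the remaining $\omega_i$ sum to less than $(1-|u_0|)/\mu$. Their numerators therefore sum to less than $32(1-|u_0|)$. Averaging over $\mathbf w$ and $-\mathbf w$ yields
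$$|J\mathbf w|<4\sqrt{1-|u_0|}\qquad\text{for all }\|\mathbf w\|_\infty\le1 .$$

All feedback over the horizon is thus suppressed as the first input approaches saturation, and no finite tightness factor holds even for $N=2$. Far from saturation, the policy $u_0=0$, $u_k=\alpha w_{k-1}$ is admissible for $|\alpha|\le1$, but is rejected whenever $|\alpha|\ge4/\sqrt{N-1}$.

## VIII. Conclusion

For the plants (2) and formulations (3), the optimal LMI order at tightness factor $\theta$ is $\Theta((nN)^{3/2}+(nN)^2/\theta^2)$, unless the table has $\exp(\Omega((nN)^2/\theta^2))$ entries. Auxiliary variables, redundant constraints and the linearizing change of variables cannot improve this rate.

The bounds concern the set of policies that a formulation returns, and their proofs use policies close to saturation. They do not bound running time, or the closed-loop loss for one particular cost, and so they are consistent with the experiments in [1]. The constants have not been optimized. Open questions include the factor $\log\theta$ in the table size, recovery maps other than (3), and matching constructions under multiplicative uncertainty.
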